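# Low Rank Sums of Squares Multipliers for Polynomial Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a feasible polynomial SDP (semidefinite program) in $n$ variables with an $m\times m$ matrix inequality and a unit ball constraint. Its sums of squares relaxations attach a multiplier $V(x)V(x)^T$ to the matrix inequality. We give an exact topological description of the best lower bound $\lambda_k$ obtainable when $V$ has $k$ columns and all degrees are unrestricted. The least $k$ that closes the duality gap of every such problem is $\min\{m,\kappa(n)\}$, where $\kappa(n)$ is a topological constant between $\lfloor n/2\rfloor+1$ and $n$. With $\min\{m,n+1\}$ columns of degree $p$, the Lagrangian duality gap of each fixed problem is $O((\log p)^6/p^2)$. For rational data, $\lambda_k$ is an algebraic number, and we give an algorithm that computes it for every even $k$. No algorithm computes $\lambda_1$, even for a quadratic objective function and a linear matrix inequality. For odd $k\ge3$, computing $\lambda_k$ is at least as hard as Hilbert's tenth problem over $\mathbb Q$, whose undecidability is the subject of recent preprints.

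**Key words.** Polynomial Matrix Inequality, Sums of Squares Relaxation, Lagrangian Dual, Low Rank Solution, Penalty Function, Vector Bundle, Decidability.

## 1 Introduction

Let $a(x)$ be a real polynomial in $x\in\mathbb R^n$, $A(x)$ an $m\times m$ symmetric polynomial matrix, and $B$ the closed unit ball. We are concerned with the polynomial SDP

$$P_0:\quad\text{minimize } a(x)\ \text{ subject to } A(x)\succeq O,\ x\in B,$$

which we always assume to be feasible. Kojima [15] introduced the Lagrangian function $a(x)-W(x)\bullet A(x)$ with an SOS (sum of squares) matrix $W(x)$ as multiplier, and proved that the resulting lower bounds approach the optimal value. The Gram matrices of these multipliers grow rapidly with the degree. Yet the multipliers in his proof, $(I-A(x)/\omega)^{2p}$, have Gram matrices of rank at most $m$ for every $p$.

This paper asks how far that rank can be lowered. Let $\lambda_k$ be the best bound given by Gram matrices of rank at most $k$, with no limit on the degree. It is the limit of the SOS relaxations when the Burer–Monteiro factorization [6] with $k$ columns is imposed on the matrix multiplier. It also turns out to be the best bound obtainable by replacing the matrix inequality with $k$ scalar inequalities $v_i(x)^TA(x)v_i(x)\ge0$.

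We show that $\lambda_k$ is determined by the way the negative eigenspaces of $A(x)$ twist over the sublevel sets of $a$. Rank $n$ closes the duality gap however large $m$ is, and we identify the worst case rank as an invariant of line bundles on subsets of $\mathbb R^n$. On the other hand, for a quadratic problem over density matrices, every rank below $m$ gives only the trivial bound.

For rational data, the computability of $\lambda_k$ depends on the parity of $k$. It is computable for every even $k$ and not for $k=1$. For odd $k\ge3$ we give a reduction from Hilbert's tenth problem over $\mathbb Q$. Noncomputability in that case thus rests on the preprints [3, 20], which are used nowhere else.

Two lines of earlier work are related to ours. The first concerns SDPs and sums of squares. Convergent relaxations of matrix inequalities were also developed in [12, 23]. Huang [13] bounded the degrees of all terms of the certificates, with an exponent depending on a Łojasiewicz exponent. The Barvinok–Pataki bound [2, 21] gives $k(k+1)/2\le n$ for a constant multiplier of a linear SDP, but applied to SOS relaxations it grows with the degree. We know of no earlier study of ranks below $m$ in this setting. Dai, Lam and Peng [8] used the Borsuk–Ulam theorem to count squares in rings, and Agrachev and Lerario [1] used eigenspace bundles to study quadratic inequalities.

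The second line is computational homotopy theory. Extendability of maps into a sphere is undecidable for even dimensions at least two [7] and decidable for odd dimensions [24]; see [11] for an application to equations and [17] for a generalization. Our reductions use the Whitehead product construction of [7]. Our algorithm needs a separate argument, because the relevant sphere changes its dimension with $x$, and the algorithm of [10] for diagrams of spaces requires a stable range of dimensions.

Section 2 fixes notation and Section 3 describes $\lambda_k$. Section 4 treats ranks that close the duality gap. Sections 5 and 6 deal with even and odd ranks, respectively.

## 2 Multipliers of bounded rank

### 2.1 Symbols and notation

We write $M\bullet M'=\operatorname{Trace}M^TM'$, $\|M\|$ for the operator norm and $\|M\|_F$ for the Frobenius norm. Let $C$ be the feasible region of $P_0$, $\zeta^*$ its optimal value, and

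$$K_t=\{x\in B: a(x)\le t\}.$$

An SOS matrix has the form $W(x)=\sum_{\alpha,\beta}\Gamma_{\alpha\beta}x^\alpha x^\beta$ with a positive semidefinite block matrix $\Gamma$, called a Gram matrix [15, Section 2.2]. Factoring $\Gamma$ shows that it can be chosen of rank at most $k$ if and only if $W=VV^T$ for an $m\times k$ polynomial matrix $V$. Define

$$\lambda(V)=\min_{x\in B}\left(a(x)-V(x)V(x)^T\bullet A(x)\right),\qquad \lambda_k=\sup\{\lambda(V):V\in\mathbb R[x]^{m\times k}\}.$$

Then $\min_Ba\le\lambda_1\le\lambda_2\le\cdots\le\zeta^*$. By Putinar's theorem [22], a polynomial that is positive on $B$ equals $\widetilde w(1-x^Tx)+\widehat w$ for some SOS polynomials $\widetilde w,\widehat w$. Hence $\lambda_k$ is also the supremum of those $\eta$ for which an identity

$$a-\eta=VV^T\bullet A+\widetilde w\,(1-x^Tx)+\widehat w$$

holds with $V\in\mathbb R[x]^{m\times k}$. We never restrict $\widetilde w$ or $\widehat w$.

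### 2.2 Witnesses

Let $N(x)=(\sqrt{A(x)^2}-A(x))/2$ be the negative part of $A(x)$. It is positive semidefinite, continuous and semialgebraic. Its range $E(x)$ is the negative eigenspace of $A(x)$, and we put $\nu(x)=\dim E(x)$. The sets $\{\nu\le j\}$ are closed. Over a set on which $\nu$ is constant, $E$ and $\ker N=E^\perp$ are vector bundles.

A *$k$-witness* on a compact set $X\subset B$ is a continuous map $V:X\to\mathbb R^{m\times k}$ such that

$$N(x)V(x)\ne O\quad\text{for every }x\in X.$$

This is an open condition. Therefore a witness extends to a neighborhood of $X$, and can be approximated by polynomial witnesses with rational coefficients.

### 2.3 Computations

Whenever we speak of algorithms, $a$ and $A$ have rational coefficients. A semialgebraic set or map is *explicit* if it is defined over the real algebraic numbers. Explicit objects can be enumerated, and their first order properties are decidable by Tarski's theorem. If a semialgebraic object with a given first order property exists, the transfer principle applied to its coefficients gives an explicit one, which can then be found by search. We use this for triangulations, Hardt trivializations and trivializations of semialgebraic vector bundles over open simplices [4, Sections 9.2, 9.3 and 12.7].

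## 3 A topological description of the bound

We first convert a multiplier with the right sign into one with the right size. For this we use a univariate polynomial of the objective function, a device also employed for upper bounds in [16].

**Lemma 3.1.** *Let $V$ be a polynomial matrix and $g=VV^T\bullet A$. Suppose that $g\le1$ on $B$ and $g\le-\gamma$ on $K_\tau$, where $0<\gamma\le1$. Let $0<\epsilon\le1$ and $D\ge\max\{1,\max_B|a-\tau|\}$. Then $\lambda(s(a)V)\ge\tau-\epsilon$ for a univariate polynomial $s$ of degree $O\big(\sqrt{D/\epsilon}\,\log(2D/(\epsilon\gamma))\big)$.*

*Proof:* Take $s(z)=\sqrt\epsilon\,T_r(1+(\tau-z)/D)$, where $T_r$ is the Chebyshev polynomial. Since $T_r(1+\delta)\ge(1+\sqrt{2\delta})^r/2$ for $\delta\ge0$, some $r$ of the stated order gives $s(z)^2\ge D/\gamma$ for all $z\le\tau-\epsilon$.

Where $a\ge\tau$, we have $s(a)^2g\le\epsilon$. Where $\tau-\epsilon\le a\le\tau$, we have $s(a)^2g\le0$. Where $a\le\tau-\epsilon$, we have $s(a)^2g\le-D$. In each case $a-s(a)^2g\ge\tau-\epsilon$. ∎

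**Theorem 3.2.** *For every $k\ge1$ and $t\in\mathbb R$, the following are equivalent.*

*(a) $\lambda_k>t$.*

*(b) There are polynomial vectors $v_1,\dots,v_k$ such that no point of $K_t$ satisfies $v_i^TAv_i\ge0$ for all $i$.*

*(c) There is a $k$-witness on $K_t$.*

*Proof:* If $\lambda(V)>t$, the columns of $V$ satisfy $\sum_iv_i^TAv_i<0$ on $K_t$. Thus (a) implies (b). Since $Nv=0$ implies $v^TAv\ge0$, (b) implies (c).

Assume (c), and let $V_0$ be a polynomial witness. Following [15], choose $\omega>\max_B\|A\|$ and put $V=(I-A/\omega)^pV_0$. Diagonalizing $A$ and using $\xi(1-\xi)^{2p}\le1/(2p+1)$ on $[0,1]$, we get

$$(I-A/\omega)^{2p}A\preceq-N+\frac{\omega}{2p+1}I\quad\text{on }B.$$

The function $V_0V_0^T\bullet N$ is positive on the compact set $K_t$. Hence $VV^T\bullet A<0$ on $K_t$ for large $p$. By compactness this also holds on $K_\tau$ for some $\tau>t$. After scaling $V$, Lemma 3.1 with $\epsilon<\tau-t$ gives (a). ∎

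The constant witness $V=I$ recovers Kojima's result $\lambda_m=\zeta^*$. All $m$ columns may be needed.

**Example 3.3.** Let $m\ge2$, and let the variable $X$ range over the traceless symmetric $m\times m$ matrices with the Frobenius norm. Take $a=-X\bullet X$ and $A=I/m+X$. The feasible values of $A$ are the real density matrices, and $\zeta^*=-1+1/m$. For a unit vector $u$, the point

$$X_u=(1-1/m)^{-1/2}(I/m-uu^T)$$

lies in $K_{-1}$, and $E(X_u)=\mathbb Ru$. A $k$-witness on $K_{-1}$ therefore gives a nowhere zero odd map $u\mapsto V(X_u)^Tu$ from $S^{m-1}$ to $\mathbb R^k$. The Borsuk–Ulam theorem forces $k\ge m$. Thus $\lambda_1=\dots=\lambda_{m-1}=-1$, which is the bound obtained by ignoring the matrix inequality.

**Theorem 3.4.** *For rational data, one can compute a finite set $T$ of real algebraic numbers that contains every $\lambda_k$.*

*Proof:* Apply Hardt's theorem to $a:B\to\mathbb R$ and the sets $\{\nu=j\}$. It gives a finite set $T$ such that $a$ is trivial, compatibly with these sets, over each interval $[t,t']$ disjoint from $T$. That is, $B\cap a^{-1}[t,t']$ can be identified with $F\times[0,1]$, where $F\times\{0\}=B\cap a^{-1}(t)$ and $\nu(y,s)$ does not depend on $s$. By Theorem 3.2 it suffices to show that a witness $V$ on $F\times\{0\}$ extends over $F\times[0,1]$.

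Let $F_j=\{y\in F:\nu\le j\}$. The set $F_0$ is empty because $V$ exists. Suppose that $V$ has been extended over $F_{j-1}\times[0,1]$. It then extends over $\overline U\times[0,1]$ for some neighborhood $U$ of $F_{j-1}$ in $F_j$.

By homotopy invariance of the bundles $E$ and $\ker N$, there is a continuous invertible matrix $G(y,s)$ on $(F_j\setminus F_{j-1})\times[0,1]$ carrying $\ker N(y,0)$ onto $\ker N(y,s)$. Choose a continuous $\chi:F_j\to[0,1]$ equal to $1$ near $F_{j-1}$ and to $0$ outside $U$. Then

$$G(y,s)\,G(y,\chi(y)s)^{-1}\,V(y,\chi(y)s)$$

satisfies the witness condition, and agrees with $V$ at $s=0$ and near $F_{j-1}\times[0,1]$. This extends $V$ over $F_j\times[0,1]$, and induction completes the proof. ∎

## 4 Ranks that close the duality gap

### 4.1 The worst case

Sections of a line bundle *generate* it if they have no common zero. Let $\kappa(n)$ be the least $k$ such that every real line bundle on every compact subset of $\mathbb R^n$ is generated by $k$ continuous sections.

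**Lemma 4.1.** $\lfloor n/2\rfloor+1\le\kappa(n)\le n$.

*Proof:* A line bundle $L$ on a compact set extends to a compact polyhedral neighborhood. A compact polyhedron in $\mathbb R^n$ collapses onto one of dimension at most $n-1$. Hence the rank $n$ bundle $L^{\oplus n}$ has a nowhere zero section.

For $j=\lfloor n/2\rfloor$, Whitney's theorem embeds $\mathbb RP^j$ in $\mathbb R^n$. Its tautological bundle needs $j+1$ generators by the Borsuk–Ulam theorem. ∎

**Lemma 4.2.** *Let $V$ be an $m\times k$ polynomial matrix and $jk>n$. For almost every constant matrix $R$, we have $N(x)(V(x)+R)\ne O$ at all $x\in B$ with $\nu(x)\ge j$.*

*Proof:* For each such $x$, the bad matrices $R$ form an affine space of codimension $k\nu(x)\ge jk$. The semialgebraic set of bad pairs $(x,R)$ therefore has dimension at most $n+mk-jk<mk$, and so does its projection. ∎

**Theorem 4.3.** *The least $k$ such that $\lambda_k=\zeta^*$ for every feasible $P_0$ with $n$ variables and matrix size $m$ is $\min\{m,\kappa(n)\}$. In particular, $\lambda_n=\zeta^*$ for every $m$.*

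*Proof:* We know that $\lambda_m=\zeta^*$. Let $k=\kappa(n)$ and $t<\zeta^*$. Then $\nu\ge1$ on $K_t$, so $X=K_t\cap\{\nu=1\}$ is compact. Any $k$ generating sections of $E|_X$ are the columns of a witness on $X$, which we approximate by a polynomial witness $V$. Since $2k>n$, Lemma 4.2 with $j=2$ gives a small $R$ such that $V+R$ is a witness on all of $K_t$. Theorem 3.2 yields $\lambda_k=\zeta^*$.

Now let $1\le k<\min\{m,\kappa(n)\}$. Choose a line bundle $L$ on a compact subset of $\mathbb R^n$ whose least number of generators is $r>k$, and let $s_1,\dots,s_r$ generate it. On the set

$$X=\{s_{k+2}=\dots=s_r=0\},$$

the bundle is generated by $k+1$ sections. It is not generated there by $k$ sections, because their extensions together with $s_{k+2},\dots,s_r$ would be $r-1$ generators of $L$.

Since $k+1\le m$, we can embed $L|_X$ in $X\times\mathbb R^m$. Let $P(x)$ be the orthogonal projector onto it. After an affine change of variables, $X\subset B\setminus\{0\}$. Choose a symmetric polynomial matrix $A$ with $A(0)\succ O$ and $\|A-(I-2P)\|<1$ on $X$. The segment from $I-2P$ to $A$ consists of nonsingular matrices, so $E|_X\cong L|_X$. Choose a polynomial $a$ that is negative on $X$ and positive on $C$. The columns of $NV$, for a $k$-witness $V$ on $K_0$, would generate $E|_X$. Hence $\lambda_k\le0<\zeta^*$. ∎

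**Remark 4.4.** For Hermitian $A(x)$ and multipliers $VV^*$ with complex $V$, the same proofs give the worst case rank $\min\{m,\lceil n/2\rceil\}$. Indeed, $L^{\oplus k}$ now has real rank $2k$, so it has a nowhere zero section when $2k\ge n$, and the codimensions in Lemma 4.2 double. For $j=\lceil n/2\rceil-1$, the product $(S^2)^j\subset\mathbb R^{2j+1}$ carries a complex line bundle with $c_1^j\ne0$, which needs $j+1$ generators.

### 4.2 Degrees of the multipliers

With $n+1$ columns we can also control the degree. No constraint qualification is needed, and the exponent does not depend on the problem.

**Theorem 4.5.** *Let $k=\min\{m,n+1\}$. For every feasible $P_0$ there is a constant $c$ such that, for every $p\ge2$, some $m\times k$ polynomial matrix $V$ of degree at most $p$ satisfies*

$$\zeta^*-\lambda(V)\le c\,(\log p)^6/p^2.$$

*Proof:* Constants may depend on $P_0$. Scale $A$ so that $\|A\|\le1$ on $B$. There is a constant $m\times k$ matrix $R$ with $NR\ne O$ on $B\setminus C$: take $R=I$ if $k=m$, and use Lemma 4.2 otherwise. The continuous semialgebraic function

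$$(NR)(NR)^T\bullet A=-\operatorname{Trace}R^TN^3R$$

is negative on $B\setminus C$, while $\max\{\zeta^*-a,0\}$ vanishes on $C$. By the Łojasiewicz inequality [4, Section 2.6], there are $c_0,L>0$ such that the displayed function is at most $-c_0\epsilon^L$ on $K_{\zeta^*-\epsilon}$ for every $\epsilon>0$.

We approximate $N$ by a rational function of $A$. For $\ell\ge5$ put

$$\varphi(z)=\prod_{j=0}^{\ell-1}\big(z+e^{-j/\sqrt\ell}\big),\qquad \psi(z)=\varphi(z)+\varphi(-z).$$

Newman [19] proved that $z(\varphi(z)-\varphi(-z))/\psi(z)$ is within $3e^{-\sqrt\ell}$ of $|z|$ on $[-1,1]$. Hence $\widetilde N=-A\varphi(-A)\psi(A)^{-1}$ satisfies $\|\widetilde N-N\|\le2e^{-\sqrt\ell}$ on $B$. For small $\epsilon$ and a suitable $\ell=O(\log^2(1/\epsilon))$, the function $(\widetilde NR)(\widetilde NR)^T\bullet A$ is thus $O(1)$ on $B$ and at most $-c_0\epsilon^L/2$ on $K_{\zeta^*-\epsilon}$.

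The polynomial $\psi$ is even with nonnegative coefficients, so $e^{-\ell^{3/2}/2}\le\psi\le2^{\ell+1}$ on $[-1,1]$. The matrix $\det\psi(A)\,\widetilde NR$ is polynomial of degree $O(\ell)$. After scaling, it satisfies the assumptions of Lemma 3.1 with $\tau=\zeta^*-\epsilon$ and $\log(1/\gamma)=O(\log^3(1/\epsilon))$. We obtain $\lambda(V)\ge\zeta^*-2\epsilon$ with $\deg V=O(\epsilon^{-1/2}\log^3(1/\epsilon))$. Taking $\epsilon$ to be a large constant multiple of $(\log p)^6/p^2$ proves the assertion for large $p$, and $V=O$ covers the remaining $p$. ∎

## 5 Even ranks

Throughout this section $k$ is even and the data are rational. We fix a rational $t<\zeta^*$ and a triangulation of $K_t$ such that $\nu$ is constant on each open simplex. For a subcomplex $X$, let $Q(X)$ be the set of homotopy classes of $k$-witnesses on $X$. This set may be infinite, but it carries an operation under which it is finitely generated.

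### 5.1 Reflections of witnesses

For witnesses $U$ and $V$, define pointwise

$$\langle U,V\rangle=\operatorname{Trace}U^TNV,\qquad U*V=2\frac{\langle U,V\rangle}{\langle U,U\rangle}U-V.$$

The map $V\mapsto U*V$ is a linear involution preserving $\langle\cdot,\cdot\rangle$. Thus $U*V$ is a witness, and the induced operation on $Q(X)$ satisfies

$$u*u=u,\qquad u*(u*v)=v,\qquad u*(v*w)=(u*v)*(u*w).$$

A set with such an operation is called an involutory quandle [14]; we simply say *quandle*. Each $\rho_u:v\mapsto u*v$ is an automorphism, and $\rho_{u*v}=\rho_u\rho_v\rho_u$. Consequently, the subquandle $\langle S\rangle$ generated by a set $S$ consists of the images of elements of $S$ under products of the $\rho_s$ $(s\in S)$. Let $G(X)$ be the permutation group of $Q(X)$ generated by all $\rho_u$.

Let $X'=X\cup\sigma$, where $\sigma$ is an open $d$-simplex with boundary in $X$. Let $r:Q(X')\to Q(X)$ be the restriction map, and put $q=k\nu(\sigma)-1$. This number is odd and positive. The operation $u*v=2(u^Tv)u-v$ on $S^q$ makes the set $\Pi=[S^{d-1},S^q]$ of homotopy classes a quandle. We write $0$ for the class of constant maps. When $d=0$, both $\Pi$ and $\pi_d(S^q)$ are understood to be trivial.

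**Lemma 5.1.**

*(a) Either $\Pi$ is finite, or $\Pi=\mathbb Z$ with $i*j=2i-j$. There is a homomorphism $o:Q(X)\to\Pi$ such that the image of $r$ is $o^{-1}(0)$.*

*(b) The group $\pi_d(S^q)$ acts on $Q(X')$, and its orbits are the nonempty fibers of $r$. This group is finite unless $d=q$. If $d=q$, it is $\mathbb Z$ and*

$$(u+i)*(v+j)=(u*v)+(2i-j).\tag{1}$$

*Proof:* The bundle $E$ is trivial over $\sigma$. So $N=H^TH$ there, for a continuous explicit $\nu(\sigma)\times m$ matrix $H$. Over $\sigma$, a witness $V$ amounts to a nowhere zero map $HV$ into $\mathbb R^{q+1}$ together with arbitrary components in $\ker N$. Extension and homotopy problems inside $\sigma$ are therefore those of the map $\overline V=HV/\|HV\|_F$ into $S^q$. Moreover, $\overline{U*V}=\overline U*\overline V$.

Since $q$ is odd, the operation on $S^q$ has degree $-1$ in its second argument. It is the identity on the diagonal, so it has degree $2$ in its first argument. By Serre's theorem, $\pi_i(S^q)$ is finite for $i\ne q$. This proves the assertions about $\Pi$ and about finiteness.

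Extend a witness $V$ on $X$ to a neighborhood of $X$ in $X'$. This neighborhood contains $X'\setminus\operatorname{int}D$ for a sufficiently large concentric closed simplex $D\subset\sigma$. Put $o(V)=[\overline V|_{\partial D}]$. Two extensions are linearly homotopic near $X$, and homotopies also extend to neighborhoods. Hence $o$ is a well defined homomorphism. It vanishes exactly when $V$ extends over $\sigma$. This proves (a).

For $\alpha\in\pi_d(S^q)$, obtain $V+\alpha$ by altering $V$ inside such a $D$ so that the new and old maps $D\to S^q$ have difference class $\alpha$. Witnesses have the homotopy extension property: extend the homotopy to a neighborhood and multiply its time parameter by a cutoff function. Since difference classes are additive and homotopy invariant, we obtain an action on $Q(X')$.

Two classes with the same restriction have representatives that agree on $X$. After a linear homotopy near $X$, these agree outside some $D$. So the classes lie in one orbit. Finally, (1) follows from the degrees $2$ and $-1$ computed above. ∎

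**Lemma 5.2.** *Every subquandle of $Q(X)$ and every subgroup of $G(X)$ is finitely generated.*

*Proof:* The set $Q(\emptyset)$ is a point. Assume the assertions for $X$, and let $R$ be a subquandle of $Q(X')$. Choose a finite $S\subset R$ such that $r(S)$ generates $r(R)$. A product of the $\rho_s$ moves any given element of $R$ into one of the sets

$$R_s=R\cap r^{-1}(r(s))\qquad(s\in S).$$

By Lemma 5.1, an infinite $R_s$ can be identified with a subset of $\mathbb Z$ closed under $(i,j)\mapsto2i-j$. Such a subset is an arithmetic progression, generated by two of its elements at least positive distance. Hence $R$ is finitely generated.

The group $G(X')$ acts on $r(Q(X'))$ through a quotient of a subgroup of $G(X)$. The kernel of this action preserves each fiber of $r$. It acts faithfully on the union of the finitely many fibers that meet a finite generating set of $Q(X')$. By (1), it acts on an infinite fiber by maps $i\mapsto\pm i+c$. So the kernel embeds in a finite product of finite groups and infinite dihedral groups. The property that all subgroups are finitely generated passes to subgroups, quotients and extensions, and hence holds for $G(X')$. ∎

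### 5.2 An algorithm

We represent elements of $Q(X)$ by explicit witnesses. Witnesses form an open subset of a normed space in which rational polynomial matrices are dense. Homotopic explicit witnesses are thus joined by a polygonal path of explicit witnesses. Consequently, *every true equality in $Q(X)$ can be confirmed by a finite search*.

The groups $\pi_i(S^q)$ are computable, and homotopy of pointed simplicial maps $S^i\to S^q$ is decidable; see [5] and [9, Theorems A and B] for $q\ge3$, the case $q=1$ being elementary. An explicit map between spheres can be replaced, by search, with a homotopic pointed simplicial map. We can therefore compute $\Pi$, its operation and the map $o$. We can also find $u+\alpha$ by searching for an explicit alteration with difference class $\alpha$.

**Lemma 5.3.** *From a finite generating set $S$ of $Q(X)$, one can compute a finite generating set of $Q(X')$.*

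*Proof:* We first find generators of $o^{-1}(0)$. The free group $F$ on $S$ acts on $Q(X)$ through the $\rho_s$, and on $\Pi$ through the $\rho_{o(s)}$. Let $F_0$ be the kernel of the latter action. The group $F/F_0$ is a finite permutation group, or is generated by finitely many given reflections of $\mathbb Z$. By enumeration in the first case and Euclid's algorithm in the second, we can compute a presentation of it, that is, a finite set $T_0$ with normal closure $F_0$.

For each $s\in S$, we can likewise list words representing the finitely many elements of $F/F_0$ that send $o(s)$ to $0$. Applying these words to $s$ gives a finite set $S_0$. Since $Q(X)=FS$, we have

$$o^{-1}(0)=F_0S_0.\tag{2}$$

Now search for finite sets $T_1$ and $S_1$, with $T_0\subset T_1\subset F_0$ and $S_0\subset S_1\subset o^{-1}(0)$, that satisfy the following conditions.

(i) For $s\in S$ and $\tau\in T_1$, the element $s\tau s^{-1}$ acts on $Q(X)$ as some word in $T_1$ does.

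(ii) For $\tau\in T_1$ and $u\in S_1$, we have $\tau^{\pm1}u\in\langle S_1\rangle$.

Automorphisms are determined by their values on $S$. Thus both conditions, when true, are confirmed by finitely many equalities in $Q(X)$. Suitable sets exist by Lemma 5.2, so a simultaneous search over all candidates terminates.

By (i), and because each $s$ acts as an involution, $T_1$ generates a normal subgroup of $G(X)$. As $T_0\subset T_1$, this subgroup is the whole image of $F_0$. By (ii) it preserves $\langle S_1\rangle$. Then (2) gives $\langle S_1\rangle=o^{-1}(0)$.

For each element of $S_1$, find a preimage $u\in Q(X')$ by search. Output all $u+\alpha$ if $\pi_d(S^q)$ is finite, and output $u$ and $u+1$ otherwise. By Lemma 5.1, these elements generate the fibers of $r$ over $S_1$. Their reflections move those fibers onto all the others, so they generate $Q(X')$. ∎

**Theorem 5.4.** *There is an algorithm that, given a feasible $P_0$ with rational data and an even $k\ge2$, computes the algebraic number $\lambda_k$. In particular, it decides whether $\lambda_k=\zeta^*$.*

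*Proof:* The value $\zeta^*$ is computable by Tarski's theorem. For rational $t<\zeta^*$, add the simplices of $K_t$ one at a time and apply Lemma 5.3. By Theorem 3.2, $\lambda_k>t$ if and only if the final generating set is nonempty. Finitely many such tests locate $\lambda_k$ in the set $T$ of Theorem 3.4. ∎

## 6 Odd ranks

For odd $k$, spheres of even dimension occur, and they can encode Diophantine equations.

**Theorem 6.1.** *Let $k$ be odd. Put $\mathbb K=\mathbb Z$ if $k=1$ and $\mathbb K=\mathbb Q$ if $k\ge3$. From an integer polynomial $f$ one can compute a problem $P_0$ with rational data such that*

*(a) $a$ is quadratic, and $A$ is affine and block diagonal, with one block of size $\max\{3,k+1\}$ and all other blocks of size one;*

*(b) $\zeta^*=1$;*

*(c) $\lambda_k=1$ if $f$ has a zero over $\mathbb K$, and $\lambda_k=0$ otherwise.*

*Proof:* **Step 1.** If $k\ge3$, first replace $f(\xi)$ by $y^{\deg f}f(\xi/y)$ with $y=1+t_1^2+\dots+t_4^2$. By Lagrange's four square theorem, a rational zero of $f$ gives an integer zero of the new polynomial. Conversely, a rational zero of the new polynomial gives one of $f$.

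For every $k$, introduce new unknowns for products to obtain a quadratic system, and homogenize it with $z_0$. We get integer forms $f_l(z)=\sum_{i\le j}c^l_{ij}z_iz_j$. If $f$ has a zero over $\mathbb K$, they have a common integer zero with $z_0=1$. Conversely, $f$ has a zero over $\mathbb K$ if they have a common integer zero with $z_0=\pm1$ when $k=1$, or with $z_0\ne0$ when $k\ge3$.

Let $q=2$ if $k=1$, and $q=k-1$ otherwise. Following [7], take a wedge of $q$-spheres $S_0,S_1,\dots$, one for each $z_i$, with inclusions $\iota_i$. For each $l$, attach a $2q$-cell along the sum of Whitehead products $\sum c^l_{ij}[\iota_i,\iota_j]$. Call the result $Y$. A map from the wedge to $S^q$ with degrees $z_i$ sends this sum to $f_l(z)[\iota,\iota]$. Since $q$ is even, $[\iota,\iota]$ has infinite order. So the map extends over $Y$ if and only if all $f_l(z)$ vanish.

**Step 2.** Form $Z'$ by gluing $S^q\times[0,1]$ to $Y$ along $S^q\times\{0\}=S_0$. If $k=1$, put $Z=Z'$ and define the $3\times3$ matrix function

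$$M=-I\ \text{ on }Y,\qquad M(u,s)=-I+2s(I-uu^T).$$

If $k\ge3$, obtain $Z$ from $Z'$ by identifying $(u,1)$ with $(-u,1)$. Define $w:Z'\to S^k$ by $w=(0,\dots,0,1)$ on $Y$ and $w(u,s)=(su,\sqrt{1-s^2})$. Then $M=I-2ww^T$ is well defined on $Z$.

In both cases $\|M\|=1$ and the least eigenvalue of $M$ is $-1$. We claim the following, for continuous matrices $V$ on $Z$ with $k$ columns.

(i) If $f$ has a zero over $\mathbb K$, some $V$ satisfies $\|V\|_F=1$ and $VV^T\bullet M=-1$ everywhere.

(ii) If some $V$ satisfies $VV^T\bullet M<\|V\|_F^2$ everywhere, then $f$ has a zero over $\mathbb K$.

For (i), Step 1 gives a map $h:Z'\to S^q$ with $h(u,s)=u$. Take $V=h$ if $k=1$, and $V=wh^T$ otherwise. The latter respects the identification at $s=1$.

For (ii) with $k=1$, the vector $V$ is nowhere zero and $u^TV(u,1)\ne0$. Hence $V/\|V\|$ has degree $\pm1$ on $S^q\times\{1\}$. For $k\ge3$, the map $V^Tw:Z'\to\mathbb R^k$ is nowhere zero and is odd on $S^q\times\{1\}$. Its normalization has odd degree there by Borsuk's theorem. In either case the degree on $S_0$ is the same, and Step 1 gives a zero of $f$.

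**Step 3.** The space $Z$ is built from spheres by mapping cones and cylinders of explicit maps, so $Z$ and $M$ can be written down explicitly. Triangulate $Z$ and subdivide it barycentrically, so that pairwise adjacent vertices always span a simplex. Number the vertices $1,\dots,n-1$, and realize $Z$ in the face $x_n=0$ of the simplex

$$\Delta=\Big\{x\in\mathbb R^n:x\ge0,\ \sum x_i=1\Big\}\subset B.$$

If the subdivision is fine enough, we can find rational symmetric matrices $M_i$, with $M_n=I$, such that $M'(x)=\sum x_iM_i$ satisfies $\|M'-M\|\le1/4$ on $Z$. In particular $\|M_i\|\le2$. With $\delta=1/(16n)$, define

$$A(x)=\operatorname{diag}\Big(M'(x),\,x_1,\dots,x_n,\,\sum x_i-1,\,1-\sum x_i\Big),\qquad a(x)=x_n+\delta^{-2}{\sum}'x_ix_j.$$

Here $\sum'$ runs over the pairs $i<j$ that are not edges of $Z$, including all pairs with $j=n$. This gives (a). The $n$th vertex of $\Delta$ is feasible and has objective value $1$.

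Let $x\in\Delta$ and $a(x)<1$. From $x_n+\delta^{-2}x_n(1-x_n)<1$ we get $x_n<\delta^2$. Also, the indices $i$ with $x_i>\delta$ are pairwise adjacent. Let $\theta(x)$ be the vector with components $\max\{x_i-\delta,0\}$, rescaled to have sum one. Then $\theta$ is continuous, $\theta(x)\in Z$ and $\|\theta(x)-x\|_1\le2n\delta=1/8$. Therefore

$$\|M'(x)-M(\theta(x))\|\le1/2.\tag{3}$$

So $x$ is infeasible, which proves (b).

Suppose that $f$ has a zero over $\mathbb K$, and let $t<1$. Take $V$ from (i). By (3), the matrix $U=V\circ\theta$ satisfies $UU^T\bullet M'\le-1/2$ on $K_t\cap\Delta$. Extend $U$ continuously over $K_t$, and append a row $(1,0,\dots,0)$ for each scalar block. The result is a witness on $K_t$, because some scalar block is negative at every point outside $\Delta$. Hence $\lambda_k=1$.

For any $f$ and $t<0$, the set $K_t$ misses $\Delta$, and the appended rows alone give a witness. Thus $\lambda_k\ge0$.

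Finally, suppose that $\lambda(V)>0$ for some polynomial $V$ with $k$ columns. On $Z$, we have $a=0$ and all scalar blocks are nonnegative. So the top block $U$ of $V$ satisfies $UU^T\bullet M'<0$, and hence $UU^T\bullet M<\|U\|_F^2/4$. By (ii), $f$ has a zero over $\mathbb K$. This proves (c). ∎

No algorithm decides whether an integer polynomial has an integer zero [18]. The same statement for rational zeros is the main result of the preprint [20], and also follows from the preprint [3].

**Corollary 6.2.** *Let $k=1$, or let $k\ge3$ be odd and grant the undecidability of Hilbert's tenth problem over $\mathbb Q$. Then no algorithm approximates $\lambda_k$ within $1/3$ on the problems of Theorem 6.1. Among those problems with $\lambda_k=1$, no computable function of the data bounds the least degree of an $m\times k$ matrix $V$ with $\lambda(V)>0$.*

*Proof:* The first assertion follows from (c). For a given degree, the existence of $V$ with $\lambda(V)>0$ is a first order statement over $\mathbb R$. A computable degree bound would therefore decide whether $f$ has a zero over $\mathbb K$. ∎

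## 7 Concluding discussions

Degree and rank play different roles in the SOS relaxations of $P_0$. Raising the degree at a fixed rank leads to the value $\lambda_k$ of Theorem 3.2, beyond which a topological obstruction prevents any progress. Rank $\min\{m,n\}$ always removes the obstruction. Below that rank, the limit is computable for rational data and even $k$, and is as hard as a Diophantine problem for odd $k$.

Some quantitative questions remain. We have located $\kappa(n)$ only within a factor of two, although its Hermitian counterpart is exactly $\lceil n/2\rceil$. Theorem 4.5 concerns the Lagrangian dual, and does not bound the degrees of $\widetilde w$ and $\widehat w$. We also give no bound on the running time of the algorithm in Section 5.

## References

[1] A. Agrachev and A. Lerario, "Systems of quadratic inequalities", *Proceedings of the London Mathematical Society*, **105** (2012) 622–660.

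[2] A. I. Barvinok, "Problems of distance geometry and convex properties of quadratic maps", *Discrete and Computational Geometry*, **13** (1995) 189–202.

[3] M. Bhargava and A. Burungale, "A Diophantine definition of $\mathbb Z$ in $\mathbb Q$", arXiv:2611.16130, 2026.

[4] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry* (Springer, Berlin, 1998).

[5] E. H. Brown, "Finite computability of Postnikov complexes", *Annals of Mathematics*, **65** (1957) 1–20.

[6] S. Burer and R. D. C. Monteiro, "A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization", *Mathematical Programming*, **95** (2003) 329–357.

[7] M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek and U. Wagner, "Extendability of continuous maps is undecidable", *Discrete and Computational Geometry*, **51** (2014) 24–66.

[8] Z. D. Dai, T. Y. Lam and C. K. Peng, "Levels in algebra and topology", *Bulletin of the American Mathematical Society*, **3** (1980) 845–848.

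[9] M. Filakovský and L. Vokřínek, "Are two given maps homotopic? An algorithmic viewpoint", arXiv:1312.2337.

[10] M. Filakovský and L. Vokřínek, "Computing homotopy classes for diagrams", arXiv:2104.10152.

[11] P. Franek and M. Krčál, "Robust satisfiability of systems of equations", *Journal of the ACM*, **62** (2015).

[12] D. Henrion and J. B. Lasserre, "Convergent relaxations of polynomial matrix inequalities and static output feedback", *IEEE Transactions on Automatic Control*, **51** (2006) 192–202.

[13] L. Huang, "On the complexity of matrix Putinar's Positivstellensatz", arXiv:2406.13980.

[14] D. Joyce, "A classifying invariant of knots, the knot quandle", *Journal of Pure and Applied Algebra*, **23** (1982) 37–65.

[15] M. Kojima, "Sums of squares relaxations of polynomial semidefinite programs", Research Report B-397, Tokyo Institute of Technology, November 2003.

[16] M. Laurent and L. Slot, "Near-optimal analysis of Lasserre's univariate measure-based bounds for multivariate polynomial optimization", *Mathematical Programming*, **188** (2021) 443–460.

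[17] F. Manin, "Rational homotopy type and computability", arXiv:2007.10632.

[18] Yu. V. Matiyasevich, *Hilbert's Tenth Problem* (MIT Press, Cambridge, 1993).

[19] D. J. Newman, "Rational approximation to $|x|$", *Michigan Mathematical Journal*, **11** (1964) 11–14.

[20] OpenAI, "Hilbert's tenth problem over the rational numbers", preprint, github.com/openai/math, 2026.

[21] G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues", *Mathematics of Operations Research*, **23** (1998) 339–358.

[22] M. Putinar, "Positive polynomials on compact semi-algebraic sets", *Indiana University Mathematics Journal*, **42** (1993) 969–984.

[23] C. W. Scherer and C. W. J. Hol, "Matrix sum-of-squares relaxations for robust semi-definite programs", *Mathematical Programming*, **107** (2006) 189–211.

[24] L. Vokřínek, "Decidability of the extension problem for maps into odd-dimensional spheres", arXiv:1401.3758.
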